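\documentclass[11pt,a4paper]{article}

\usepackage{amsmath, amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{enumerate}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}
\newcommand\B{\mathcal{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\square$\medskip}

\title{A Loewner theorem for mixed monotone maps and coupled fixed points of matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\hrule
\begin{abstract}
We study the matrix equation
$$
X=f(X),\qquad -I<X<I,
$$
where $f$ is free, that is, defined in all sizes and compatible with direct sums and unitary conjugation. The coupled fixed point method requires a map $F$, increasing in its first variable and decreasing in its second, with $F(X,X)=f(X)$. We prove that a free $F$ bounded by $M$ exists if and only if $f$ extends holomorphically to the matrix unit ball with the same bound. Holomorphy is still forced if $F$ is chosen separately in each size $n$, with bound $M$ and Lipschitz constant $o(n^{1/p})$ in a Schatten norm, $p<\infty$. For a nonconstant scalar function analytic on $[-1,1]$, the least Lipschitz constant $\delta_{n,p}$ of any mixed monotone $F$ with diagonal $f$ satisfies
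$\limsup \log\delta_{n,p}/\log n=(1-2\theta/\pi)/p$.
Here $\theta\le\pi/2$ is the half-angle of the largest lens over $[-1,1]$ on which $f$ is holomorphic. Finally, if a free $F$ maps an order interval strictly into itself, the coupled iteration converges geometrically with no contraction hypothesis.
\end{abstract}
\hrule

\section{Introduction}
Consider the equation
\begin{equation}\label{EQ}
X=f(X)
\end{equation}
for an unknown Hermitian matrix $X$. The coupled fixed point method \cite{GL,BL} writes $f(X)=F(X,X)$, where $F$ is mixed monotone, and encloses the solution between the iterates
\begin{equation}\label{IT}
X_{k+1}=F(X_k,Y_k),\qquad Y_{k+1}=F(Y_k,X_k).
\end{equation}
Berzig and Samet \cite{BS} applied it to the generalized Lyapunov equation $A^*XB+B^*XA=-Q$, which they put in the form
\begin{equation}\label{LIN}
X=Q+\sum_iA_i^*XA_i-\sum_jB_j^*XB_j.
\end{equation}
They verified the contraction hypothesis of Bhaskar and Lakshmikantham \cite{BL} in a weighted trace norm, following Ran and Reurings \cite{RR}. A nonlinear equation is treated in the same way in \cite{BDS}.

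In these applications, $F$ is read off from the signs of the terms. One would like to know which equations admit such an $F$ at all. On the real line there is no restriction: for continuous $f$, take $F(x,y)=\max_{[y,x]}f$ if $y\le x$ and $F(x,y)=\min_{[x,y]}f$ otherwise. General constructions are also known for the componentwise order of $\mathbb R^n$ \cite{YO,ADC}.

In this paper, we show that the Loewner order behaves very differently when $F$, or its Lipschitz constant, is required to be independent of the size of the matrices. The governing condition is holomorphy on the ball that has the order interval as a diameter (Theorem \ref{T1}). In particular, if one works on all Hermitian matrices with a trace norm constant independent of the size, as in \cite{BS}, then (\ref{LIN}) is the only possible equation (Corollary \ref{C2}). For scalar functions analytic on the closed interval, we find the exact upper growth exponent of the best constant (Theorem \ref{T2}). For free maps and strict initial inequalities, we show that the contraction hypothesis can be dropped (Theorem \ref{T3}). The restrictions matter: in one fixed size, or in the spectral norm with unrelated maps in different sizes, holomorphy on the ball is not forced (Example \ref{E3}).

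The model for Theorem \ref{T1} is Loewner's theorem \cite{Lo}. Its versions for monotone maps of several variables are due to Agler, McCarthy and Young \cite{AMY}, Pascoe and Tully-Doyle \cite{PT}, Pascoe \cite{Pas} and P\'alfia \cite{P1,P2}. The closest work is P\'alfia's. Lemma \ref{L2} is a finite, quantitative form of his Schur complement construction, which rests on \cite{EW}, and for free $F$ the necessity of holomorphy follows his method. The dilation in Lemma \ref{L1} goes back to Hansen \cite{Ha}, and the resulting inequality is of the kind studied by Donoghue \cite{Do}. The converse uses the realization theorem of \cite{BGM,AM}. To our knowledge, the characterization of mixed monotone diagonals, its validity without any relation between different sizes, and the growth exponent are new.

\section{Notations and preliminaries}
We write $M(N)$ and $H(N)$ for the complex and the Hermitian $N\times N$ matrices, $\le$ for the Loewner order, and $\re Z=(Z+Z^*)/2$. The spectral norm is $\|\cdot\|=\|\cdot\|_\infty$, and $\|\cdot\|_p$ is the Schatten norm, $1\le p\le\infty$. Bounds on maps refer to the spectral norm.

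Fix $N$, the size of the coefficients of Eq. (\ref{EQ}). We call $M(nN)=M(n)\otimes M(N)$ the \emph{level} $n$. A coefficient $A\in M(N)$ acts there as $I_n\otimes A$. A \emph{scalar} matrix $V$, possibly rectangular, acts as $V\otimes I_N$. Put
$$
\B_n=\{Z\in M(nN):\|Z\|<1\},\qquad \Delta_n=\B_n\cap H(nN),\qquad \Delta=(\Delta_n)_{n\ge1}.
$$
Any interval with endpoints $X_0<Y_0$ is reduced to this one by a translation and a congruence.

\begin{definition}
A \emph{free map} on $\Delta$ is a sequence $f$ of maps $f_n:\Delta_n\to H(nN)$ such that
$$
f(X\oplus J)=f(X)\oplus f(J),\qquad f(U^*XU)=U^*f(X)U
$$
for all scalar unitaries $U$. Free maps of two variables, and free maps on other intervals or cones, are defined in the same way. No continuity is assumed.
\end{definition}

Every Hermitian expression formed from coefficients, sums, products, inverses and functional calculus is free. Its level $n$ is the same expression with the coefficients $I_n\otimes A$. A real function on $(-1,1)$ defines a free map with $N=1$.

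\begin{definition}
A map $F:\Delta_n\times\Delta_n\to H(nN)$ is \emph{mixed monotone} if $F(X,Y)\ge F(J,K)$ whenever $X\ge J$ and $Y\le K$. It is a \emph{mixed monotone extension} of $f_n$ if also $F(X,X)=f_n(X)$. Such an extension is a \emph{$(p,\delta)$-extension}, where $\delta>0$, if
\begin{equation}\label{BLI}
\|F(X,Y)-F(J,K)\|_p\le\frac\delta2\big(\|X-J\|_p+\|Y-K\|_p\big)\qquad(X\ge J,\ Y\le K).
\end{equation}
\end{definition}

For $\delta<1$, (\ref{BLI}) is the contraction hypothesis of \cite{BL}. A $(p,\delta)$-extension is continuous, as one sees by comparing values near $(X,Y)$ with $F(X+\varepsilon I,Y-\varepsilon I)$. Comparing $f(I_n\otimes X)$ and $f_n(0)$ with $F(tI,-tI)$, where $\|X\|\le t<1$, gives $n^{1/p}\|f_1(X)-f_1(0)\|\le3\delta(nN)^{1/p}$. Hence
\begin{equation}\label{OSC}
\|f_1(X)-f_1(0)\|\le3\delta N\qquad(X\in\Delta_1).
\end{equation}

The Cayley transform $c(Z)=(I+Z)(I-Z)^{-1}$ maps $\B_n$ biholomorphically onto $\{\re W>0\}$, and $c(-Z)=c(Z)^{-1}$. It is an order isomorphism of $\Delta_n$ onto the positive definite cone. Since $c^{-1}(w)=\tanh(\frac12\log w)$ for $w>0$,
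\begin{equation}\label{CAY}
c(X)\le c(Y)\le t\,c(X)\quad\Longrightarrow\quad 0\le Y-X\le\tfrac12(\log t)I.
\end{equation}

We need the following case of the realization theorem.

\begin{theorem}[{\cite[Theorem 8.1]{AM}; see also \cite{BGM}}]\label{REAL}
Let $f_n:\B_n\to M(nN)$, $n\ge1$, be bounded by $1$ and respect direct sums. Suppose that $f(S^{-1}ZS)=S^{-1}f(Z)S$ whenever $S$ is an invertible scalar matrix and $Z,S^{-1}ZS\in\B_n$. Then there are a Hilbert space $\mathcal X$ and a contraction $\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ on $(\mathbb C^N\otimes\mathcal X)\oplus\mathbb C^N$ such that, at every level,
$$
f(Z)=D+C\Lambda(I-A\Lambda)^{-1}B,\qquad \Lambda=Z\otimes I_{\mathcal X}.
$$
\end{theorem}

The first three lemmas lead from order to holomorphy. For $X,Y\in\Delta_q$, $J,K\in\Delta_{q'}$ and a scalar $q\times q'$ matrix $V$, consider the conditions
\begin{equation}\label{DOM}
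V^*V<I,\qquad V^*c(X)V<c(J),\qquad V^*c(-Y)V<c(-K).
\end{equation}

\begin{lemma}\label{L1}
Suppose that (\ref{DOM}) holds. Then there are $t\in(0,1)$ and a scalar unitary $U$ of order $q+q'$ with the following properties.
\begin{enumerate}[{\rm (i)}]
\item $U^*(X\oplus(-tI))U\le J\oplus tI$ and $U^*(Y\oplus tI)U\ge K\oplus(-tI)$.
\item If $T,R'\in\Delta_q$, $T',R\in\Delta_{q'}$ and $U^*(T\oplus R)U\le T'\oplus R'$, then $V^*c(T)V\le c(T')$.
\end{enumerate}
Consequently, every free mixed monotone $F$ with values in $\Delta$ satisfies
\begin{equation}\label{JEN}
V^*c(F(X,Y))V\le c(F(J,K)).
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be a unitary with first block column $\binom{V}{(I-V^*V)^{1/2}}$. As $t\to1$, the matrix $U^*(c(X)\oplus c(-t)I)U$ stays bounded, and its upper left block tends to $V^*c(X)V<c(J)$. Since $c(t)\to\infty$, taking a Schur complement shows that this matrix is at most $c(J)\oplus c(t)I$ for $t$ near $1$. Applying $c^{-1}$ gives the first inequality in (i). The same argument for $-Y,-K$ gives the second. For (ii), apply $c$, take upper left blocks and use $c(R)>0$. Finally, apply $F$ to (i) and use (ii) to obtain (\ref{JEN}).
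\end{proof}

\begin{lemma}\label{L2}
Let $f$ be free, let $X_1,\dots,X_k\in\Delta_m$ with $f(X_j)\in\Delta_m$, and let $\tau>0$. Put $d=kmN$ and $\ell=4d^4$. Suppose that
\begin{equation}\label{HYP}
V^*c(f(X))V\le(1+\tau)\,c(f(J))
\end{equation}
whenever $X$ and $J$ are direct sums of at most $\ell$ of the $X_j$, repetitions allowed, and (\ref{DOM}) holds with $Y=X$, $K=J$. Then there is a holomorphic $g:\B_m\to\B_m$ with $\|g(X_j)-f(X_j)\|\le d\tau$ for all $j$.
\end{lemma}

\begin{proof}
Write $W_j=c(f(X_j))$ and $\xi_{ji}=W_j^{-1/2}e_i$, where $(e_i)$ is an orthonormal basis of $\mathbb C^{mN}$. Put
$$
J=\bigoplus_{j,i}X_j\in\Delta_{dm},\qquad \xi=\bigoplus_{j,i}\xi_{ji},
$$
so that $\langle c(f(J))\xi,\xi\rangle=d$. Let $\mathcal V$ be the space of scalar $m\times dm$ matrices, with the Frobenius inner product. Let $\mathcal C$ be the convex cone generated by
$$
\big(V^*V,\ V^*c(X_j)V,\ V^*c(-X_j)V,\ \langle W_jV\xi,V\xi\rangle\big),\qquad V\in\mathcal V,\ 1\le j\le k.
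$$
It lies in a real space of dimension at most $3d^4+1\le\ell$. By Carath\'eodory's theorem, each of its elements is a sum of at most $\ell$ generators. Stacking the corresponding matrices $V$ in a column and using (\ref{HYP}), we see that $\mathcal C$ does not meet the open convex set
$$
\mathcal O=\{(S_0,S_1,S_2,s): S_0<I,\ S_1<c(J),\ S_2<c(-J),\ s>(1+\tau)d\}.
$$
So some nonzero functional $\phi_0(S_0)+\phi_1(S_1)+\phi_2(S_2)-\gamma s$ is nonnegative on $\mathcal C$ and nonpositive on $\mathcal O$. The second property shows that the $\phi_i$ are positive, that $\gamma\ge0$, and that
$$
\phi_0(I)+\phi_1(c(J))+\phi_2(c(-J))\le\gamma(1+\tau)d.
$$
If $\gamma=0$, all the $\phi_i$ vanish, so we may take $\gamma=1$. Add a small positive multiple of the trace to $\phi_0$, keeping the last sum at most $(1+2\tau)d$.

Extend the $\phi_i$ complex linearly. For $Z\in\B_m$, define an operator $\mathcal L(Z)$ on $\mathcal V$ by
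$$
\langle\mathcal L(Z)V,V'\rangle=\phi_0(V'^*V)+\phi_1(V'^*c(Z)V)+\phi_2(V'^*c(-Z)V).
$$
It is holomorphic in $Z$, and $\re\mathcal L(Z)>0$. Let $V_{ji}\in\mathcal V$ be the coordinate map onto the summand $(j,i)$. Since $V_{ji}\xi=\xi_{ji}$, the map $E:\mathcal V\to\mathbb C^{mN}$, $EV=V\xi$, is onto. Therefore
$$
G(Z)=\big(E\mathcal L(Z)^{-1}E^*\big)^{-1}
$$
is holomorphic with $\re G(Z)>0$, and $g=c^{-1}\circ G$ maps $\B_m$ into $\B_m$.

Since $\mathcal L(X_j)>0$, we have
$$
\langle G(X_j)u,u\rangle=\min\{\langle\mathcal L(X_j)V,V\rangle: V\xi=u\}.
$$
Nonnegativity of the functional on $\mathcal C$ now gives $G(X_j)\ge W_j$. The choice $V=V_{ji}$ gives
$$
\sum_{j,i}\langle G(X_j)\xi_{ji},\xi_{ji}\rangle\le\phi_0(I)+\phi_1(c(J))+\phi_2(c(-J))\le(1+2\tau)d.
$$
The left side is the sum of the $d$ eigenvalues of the matrices $W_j^{-1/2}G(X_j)W_j^{-1/2}$. Each is at least $1$, hence at most $1+2\tau d$. The conclusion follows from (\ref{CAY}).
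\end{proof}

In the next lemma, $F$ is given at a single level and need not respect direct sums.

\begin{lemma}\label{L3}
Let $f$ be free and let $F$ be a $(p,\delta)$-extension of $f_n$, with $p<\infty$. Let $X_1,\dots,X_k\in\Delta_m$, $d=kmN$ and $0<a<1$. Suppose that one of the following holds:
\begin{enumerate}[{\rm (a)}]
\item $F$ is bounded by $1-a$;
\item $m=1$ and $\|f_1(0)\|+3\delta N\le1-a$.
\end{enumerate}
If $n\ge8d^5$ and $\eta:=64d^{10}\delta n^{-1/p}\le a/8$, then there is a holomorphic $g:\B_m\to\B_m$ with $\|g(X_j)-f(X_j)\|\le16d\eta/a$ for all $j$.
\end{lemma}

\begin{proof}
We have $\|f(X_j)\|\le1-a$. In case (a) this follows by evaluating $f_n$ at $X_j\oplus0$, and in case (b) from (\ref{OSC}). Averaging $UF(U^*XU,U^*YU)U^*$ over the scalar unitary group preserves all the hypotheses. So we may assume that $F$ commutes with scalar unitary conjugation.

Let $X\in\Delta_q$, $J\in\Delta_{q'}$ and $V$ be as in Lemma \ref{L2}. Then $q,q'\le\ell m$ and $q+q'\le n$. Take $U$ and $t$ from Lemma \ref{L1}, and put
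$$
s=\lfloor n/(q+q')\rfloor\ge n/(4\ell m).
$$
Let $S$ be the direct sum of $s-1$ copies of $X\oplus J$ and a zero block, chosen to have level $n-q-q'$. Consider the pair
$$
\big(X\oplus(-tI)\oplus S,\ X\oplus tI\oplus S\big).
$$
It is fixed under conjugation by a sign change on any summand, by a permutation of the $s$ copies of $X$, and by any scalar unitary on the second summand. The value of $F$ at this pair has the same symmetries. Thus it is a block diagonal matrix $T\oplus R\oplus\cdots$, the block $T$ occurs at all $s$ copies of $X$, and $R=I_{q'}\otimes R_0$.

By (\ref{BLI}), this value differs from $f(X\oplus0\oplus S)$ by at most $\delta(q'N)^{1/p}$ in the $p$-norm. Hence
$$
s\|T-f(X)\|^p\le\delta^pq'N,\qquad q'\|R_0-f_1(0)\|^p\le\delta^pq'N.
$$
Since $q'N/s\le4\ell^2m^2N/n\le64d^{10}/n$, we obtain $\|T-f(X)\|\le\eta$, and so $T\in\Delta_q$. Also $R\in\Delta_{q'}$. This is immediate in case (a), and follows from the second inequality in case (b).

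In the same way,
$$
F\big(J\oplus tI\oplus S,\ J\oplus(-tI)\oplus S\big)=T'\oplus R'\oplus\cdots,
$$
with $\|T'-f(J)\|\le\eta$, $T'\in\Delta_{q'}$ and $R'\in\Delta_q$. By Lemma \ref{L1}(i), the two pairs are comparable after conjugating the first by $U\oplus I$. Mixed monotonicity gives $U^*(T\oplus R)U\le T'\oplus R'$, and so $V^*c(T)V\le c(T')$.

For $|x|\le1-a/2$ we have $(\log c)'(x)=2/(1-x^2)\le4/a$. Therefore
$$
c(f(X))\le e^{4\eta/a}c(f(X)-\eta I)\le e^{4\eta/a}c(T),\qquad
c(T')\le c(f(J)+\eta I)\le e^{4\eta/a}c(f(J)).
$$
As $e^{8\eta/a}\le1+16\eta/a$, Lemma \ref{L2} applies with $\tau=16\eta/a$.
\end{proof}

The last lemma constructs extensions of scalar functions.

\begin{lemma}\label{L4}
Let $N=1$ and $\varepsilon>0$, and let $\Omega$ be one of the sets
$$
\mbox{\rm (a)}\ \ \{z:|z|\le1+\varepsilon\},\qquad\qquad \mbox{\rm (b)}\ \ \{z:\operatorname{dist}(z,[-1,1])\le\varepsilon\}.
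$$
Let $u$ be holomorphic near $\Omega$, real on $[-1,1]$, and bounded by $M>0$ on $\Omega$. Then, for all $n$ and $1\le p\le\infty$, $u_n$ has a $(p,\delta)$-extension bounded by $C_\varepsilon M$, where $\delta=C_\varepsilon M$ in case (a) and $\delta=C_\varepsilon Mn^{1/p}$ in case (b). The constant $C_\varepsilon$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}
Cauchy's formula gives $u(x)=\int_{\partial\Omega}\re\frac{\gamma(\zeta)}{\zeta-x}\,|d\zeta|$ with $|\gamma|\le M/(2\pi)$. It suffices to extend each integrand and then integrate. Write $\zeta=\alpha+i\beta$ and $\gamma=(v_1+iv_2)^2$, and put
$$
\mathcal M(X,Y)=\begin{pmatrix}\alpha I-X&\beta I\\ \beta I&Y-\alpha I\end{pmatrix},\qquad
v=\begin{pmatrix}v_1I\\v_2I\end{pmatrix},\qquad F_\zeta=v^*\mathcal M^{-1}v.
$$
The matrix $\mathcal M(X,X)^2$ is the direct sum of two copies of $(\alpha I-X)^2+\beta^2I$. It follows that $F_\zeta(X,X)=\re\big(\gamma(\zeta I-X)^{-1}\big)$. Let $X\ge J$ and $Y\le K$. Along the segment from $(J,K)$ to $(X,Y)$, wherever $\mathcal M$ is invertible, the derivative of $F_\zeta$ is
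$$
v^*\mathcal M^{-1}\big((X-J)\oplus(K-Y)\big)\mathcal M^{-1}v\ge0.
$$
Its $p$-norm is at most $|\gamma|\,\|\mathcal M^{-1}\|^2(\|X-J\|_p+\|Y-K\|_p)$.

In case (a), $\mathcal M(0,0)$ is $1+\varepsilon$ times a unitary. So $\|\mathcal M^{-1}\|\le1/\varepsilon$ on $\Delta_n\times\Delta_n$, and $F_\zeta$ is the required extension.

In case (b), $\|\mathcal M(X,X)^{-1}\|\le1/\varepsilon$. So $\|\mathcal M(X,Y)^{-1}\|\le2/\varepsilon$ when $\|X-Y\|\le\varepsilon/2$. Put
$$
\chi=\max\{0,1-2\|X-Y\|/\varepsilon\},\qquad h=\lambda_{\max}(X-Y)+\lambda_{\min}(X-Y),
$$
and use $\chi F_\zeta+4|\gamma|\varepsilon^{-2}hI$, where the first term is $0$ if $\chi=0$. This map has the same diagonal. Along the segment, both eigenvalues are nondecreasing Lipschitz functions, so $|\chi'|\le2h'/\varepsilon$ almost everywhere. Hence $\|\chi'F_\zeta\|\le4|\gamma|\varepsilon^{-2}h'$. The derivative of the new map is therefore positive semidefinite, with spectral norm at most $20|\gamma|\varepsilon^{-2}(\|X-J\|+\|Y-K\|)$. Now use $\|\cdot\|\le\|\cdot\|_p\le n^{1/p}\|\cdot\|$.
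\end{proof}

\section{Main results}

We begin with the characterization.

\begin{theorem}\label{T1}
Let $f$ be a free map on $\Delta$ and let $M>0$. The following are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $f$ has a free mixed monotone extension bounded by $M$.
\item Every $f_n$ extends to a holomorphic map on $\B_n$ bounded by $M$.
\end{enumerate}
Moreover, both statements follow from:
\begin{enumerate}
\item[{\rm (iii)}] For some $p<\infty$ and infinitely many $n$, $f_n$ has a $(p,\delta_n)$-extension bounded by $M$, and $\delta_n=o(n^{1/p})$ along these $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i) or (iii). Fix $m$ and $M'>M$, and divide $f$ and its extensions by $M'$. On any finite subset of $\Delta_m$, the map $f_m/M'$ can then be approximated arbitrarily well by holomorphic maps $\B_m\to\B_m$. Under (i), this follows from (\ref{JEN}) and Lemma \ref{L2}, with $\tau\to0$. Under (iii), it follows from Lemma \ref{L3}(a), with $a=1-M/M'$ and $n\to\infty$.

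By Montel's theorem, the holomorphic maps on $\B_m$ bounded by $1$ form a compact set. By the finite intersection property, one of them equals $f_m/M'$ on all of $\Delta_m$. A holomorphic map on $\B_m$ is determined by its values on $\Delta_m$, since $H(mN)$ is a real form of $M(mN)$. Thus the extension of $f_m$ does not depend on $M'$. Letting $M'\to M$ proves (ii).

Now assume (ii), with $M=1$. By uniqueness, the holomorphic extensions respect direct sums and scalar unitary conjugation. We check that they respect similarities. By polar decomposition, it suffices to treat $S=e^H$ with $H$ a scalar Hermitian matrix. Put $Z(w)=e^{-wH}Ze^{wH}$, and suppose that $Z(0),Z(1)\in\B_n$. The norm of $Z(w)$ depends only on $\re w$. By the three lines theorem, $Z(w)\in\B_n$ on an open strip containing $0\le\re w\le1$. The identity $f(Z(w))=e^{-wH}f(Z)e^{wH}$ holds for imaginary $w$, hence for $w=1$.

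Let $A,B,C,D$ be given by Theorem \ref{REAL}, and put
$$
\widehat A=\begin{pmatrix}0&A^*\\A&0\end{pmatrix},\qquad
\widehat B=\begin{pmatrix}C^*&0\\0&B\end{pmatrix},\qquad
\widehat D=\begin{pmatrix}0&D\\D^*&0\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\widehat A&\widehat B\\\widehat B^*&\widehat D\end{pmatrix}.
$$
Up to permutations of block rows and columns, $\Sigma$ is the direct sum of $\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ and its adjoint. So $\Sigma$ is a self-adjoint contraction. For a $2\times2$ block matrix $W$ over $M(nN)$ with $\|W\|<1$, define
$$
\Lambda=W\otimes I_{\mathcal X},\qquad E=(I-\widehat A\Lambda)^{-1}\widehat B,\qquad \Gamma(W)=\widehat D+\widehat B^*\Lambda E.
$$
For every vector $u$, the operator $\Sigma$ maps $(\Lambda Eu,u)$ to $(Eu,\Gamma(W)u)$. Hence $\|\Gamma(W)\|\le1$. If $W$ is Hermitian, so is $\Gamma(W)$, and the derivative of $\Gamma$ at $W$ in a direction $W'$ is $E^*(W'\otimes I_{\mathcal X})E$. Thus $\Gamma$ is increasing on the convex set $-I<W<I$.

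With $e_\pm=\frac1{\sqrt2}\binom{I}{\pm I}$, define
\begin{equation}\label{FF}
F(X,Y)=e_+^*\,\Gamma\big(e_+Xe_+^*-e_-Ye_-^*\big)\,e_+.
\end{equation}
The argument of $\Gamma$ has norm $\max\{\|X\|,\|Y\|\}$. So $F$ is free, mixed monotone and bounded by $1$. For $Y=X$ the argument is $\left(\begin{smallmatrix}0&X\\X&0\end{smallmatrix}\right)$. Then $\widehat A\Lambda=A^*(X\otimes I)\oplus A(X\otimes I)$, and
$$
\Gamma\begin{pmatrix}0&X\\X&0\end{pmatrix}=\begin{pmatrix}0&f(X)\\f(X)^*&0\end{pmatrix}.
$$
Since $f(X)$ is Hermitian, $F(X,X)=f(X)$. This proves (i).
\end{proof}

We give two consequences, for the positive cone and for the whole space.

\begin{corollary}\label{C1}
A free self-map $f$ of the positive definite cone has a free mixed monotone extension with positive definite values if and only if every $f_n$ extends to a holomorphic self-map of $\{\re Z>0\}$.
\end{corollary}

\begin{proof}
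Conjugate by $c$ and apply Theorem \ref{T1} with $M=1$. The map obtained in (ii) and the map (\ref{FF}) are holomorphic on $\B_n$ and $\B_n\times\B_n$ respectively. Both are bounded by $1$ and have norm less than $1$ at the origin. By the maximum principle, their values lie in $\B_n$, so we can conjugate back.
\end{proof}

For scalar functions, these are the positive real functions. The same class arises from a different question in \cite{Au}.

\begin{corollary}\label{C2}
Let $f$ be a free map defined on all Hermitian matrices. Suppose that, for infinitely many $n$, $f_n$ has a mixed monotone extension to $H(nN)\times H(nN)$ satisfying (\ref{BLI}), with $p<\infty$ and $\delta$ independent of $n$. Then the equation $X=f_1(X)$ has the form (\ref{LIN}), with $Q\in H(N)$.
\end{corollary}

\begin{proof}
For $\rho>0$, put $M_\rho=2\|f_1(0)\|+6\delta\rho N$. Lemma \ref{L3}(b) applies to $X\mapsto f(\rho X)/M_\rho$, with constant $\delta\rho/M_\rho$ and $a=1/2$. As in the proof of Theorem \ref{T1}, $f_1$ extends holomorphically to $\rho\B_1$ with bound $M_\rho$. Letting $\rho\to\infty$ in Cauchy's estimates shows that $f_1$ is affine. Its linear part preserves Hermitian matrices, so its Choi matrix is Hermitian. The spectral decomposition of that matrix gives (\ref{LIN}).
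\end{proof}

The weighted trace norm of \cite{BS} is covered, since at level $n$ it is equivalent to $\|\cdot\|_1$ with constants independent of $n$.

Next we measure the growth of the best constant. Let $N=1$ and $f:(-1,1)\to\mathbb R$. Let $\delta_{n,p}(f)$ be the infimum of the $\delta$ for which $f_n$ has a $(p,\delta)$-extension, with $\inf\emptyset=\infty$. No bound on the extension is imposed. For $0<\theta\le\pi/2$, consider the convex lens
$$
L_\theta=\{z:|z|<1,\ |\arg c(z)|<\theta\}.
$$
Its vertices are $\pm1$, and $L_{\pi/2}$ is the unit disc. Let $\theta(f)$ be the supremum of the $\theta$ for which $f$ extends holomorphically to $L_\theta$, and let $\theta(f)=0$ if there is none.

\begin{theorem}\label{T2}
Let $f:(-1,1)\to\mathbb R$ be nonconstant, and let $1\le p<\infty$. Then,
\begin{enumerate}[{\rm (i)}]
\item $\displaystyle\limsup_{n\to\infty}\frac{\log\delta_{n,p}(f)}{\log n}\ge\frac1p\Big(1-\frac{2\theta(f)}\pi\Big)$.
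\item If $f$ extends holomorphically to a neighbourhood of $[-1,1]$, equality holds in (i), and $\delta_{n,\infty}(f)$ is bounded in $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $f(0)=0$. By (\ref{OSC}), the upper limit is nonnegative. To prove (i), suppose that it is less than $\alpha/p$, where $0<\alpha<1$. It suffices to show that $\theta(f)\ge\frac\pi2(1-\alpha)$.

Write $\nu=n^{1/p}$. For large $n$, $f_n$ has a $(p,\nu^\alpha)$-extension. Fix $\rho\in(0,1)$, and let $k\ge2$ be the least integer with $\rho^{k-1}\le1/\nu$. Then $k=O(\log n)$. Apply Lemma \ref{L3}(b) to $f/(6\nu^\alpha)$, with $\delta=1/6$ and $a=1/2$. For large $n$ and any $x_1,\dots,x_k\in(-1,1)$, we obtain a function $g$ holomorphic on the unit disc with
\begin{equation}\label{APP}
|g|\le6\nu^\alpha,\qquad |g(x_j)-f(x_j)|\le Ck^{11}\nu^{\alpha-1},
\end{equation}
where $C$ is an absolute constant.

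Take for $x_1,\dots,x_{k-1}$ the Chebyshev nodes of $[-\rho,\rho]$, whose Lebesgue constant is at most $k$. If $u$ is holomorphic and bounded on the unit disc, comparison with its Taylor polynomial of degree $k-2$ gives
$$
\max_{[-\rho,\rho]}|u|\le k\max_{j<k}|u(x_j)|+(k+1)\frac{\rho^{k-1}}{1-\rho}\sup_{|z|<1}|u|.
$$
Let $g_n$ satisfy (\ref{APP}) with $x_k=0$. For $x\in[-\rho,\rho]$, let $g_{n,x}$ satisfy it with $x_k=x$. Applying the last inequality to $u=g_n-g_{n,x}$, we get
$$
\sup_{[-\rho,\rho]}|f-g_n|\le\nu^{\alpha-1+o(1)}.
$$
In each half of the disc $|z|<\rho$, the harmonic measure of the real diameter is $\omega(z)=1-\frac2\pi|\arg c(z/\rho)|$. The two constants theorem therefore gives, uniformly for $|z|<\rho$,
$$
|g_{2^{j+1}}(z)-g_{2^j}(z)|\le2^{\,j(\alpha-\omega(z)+o(1))/p}.
$$
So $g_{2^j}$ converges locally uniformly on $\{\omega>\alpha\}=\rho L_{\pi(1-\alpha)/2}$. The limit equals $f$ on $(-\rho,\rho)$. Letting $\rho\to1$ proves (i).

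For (ii), note that $\theta(f)>0$, and fix $0<\kappa<\theta<\theta(f)$. Then $f$ is holomorphic near $\overline{L_\theta}$, hence near $\lambda\overline{L_\theta}$ for some $\lambda>1$. The variable $w=\log c(z/\lambda)$ maps $\lambda L_\theta$ onto the strip $|\im w|<\theta$, and the disc $|z|<\lambda$ onto $|\im w|<\pi/2$. Below, $C$ denotes constants independent of $n$ and $\sigma$. By Fourier inversion and a shift of contour,
$$
e^{-w^2}f(\lambda\tanh(w/2))=\int_{\mathbb R}b(s)e^{isw}\,ds\quad(|\im w|<\theta),\qquad |b(s)|\le Ce^{-\theta|s|}.
$$
For $\sigma>0$, put
$$
g(z)=e^{w^2}\int_{-\sigma}^{\sigma}b(s)e^{isw}\,ds.
$$
This function is holomorphic for $|z|<\lambda$ and real for real $z$. Choose $\varepsilon>0$ so small that the closed $\varepsilon$-neighbourhood of $[-1,1]$ lies in $\lambda L_\kappa$. Then
$$
|g(z)|\le Ce^{(\pi/2-\theta)\sigma}\quad(|z|\le\sqrt\lambda),\qquad
|f(z)-g(z)|\le Ce^{-(\theta-\kappa)\sigma}\quad(\operatorname{dist}(z,[-1,1])\le\varepsilon).
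$$
Apply Lemma \ref{L4}(a) to $g$ and Lemma \ref{L4}(b) to $f-g$, and add the extensions. With $\sigma=\frac2{\pi p}\log n$, we get
$$
\delta_{n,p}(f)\le Ce^{(\pi/2-\theta)\sigma}+Cn^{1/p}e^{-(\theta-\kappa)\sigma}\le Cn^{(1-2(\theta-\kappa)/\pi)/p}.
$$
Letting $\kappa\to0$ and $\theta\to\theta(f)$ gives equality in (i). The statement on $\delta_{n,\infty}(f)$ is Lemma \ref{L4}(b).
\end{proof}

Finally, we return to the iteration (\ref{IT}). Uniqueness for mixed monotone operators under an assumed subhomogeneity inequality goes back to Guo \cite{Guo}. For free maps, Lemma \ref{L1} supplies such an inequality.

\begin{theorem}\label{T3}
Let $X_0<Y_0$ in $H(N)$. Suppose that
\begin{enumerate}[{\rm (a)}]
\item $F$ is a free mixed monotone map on the intervals $[I_n\otimes X_0,I_n\otimes Y_0]$;
\item $X_0<F(X_0,Y_0)$ and $F(Y_0,X_0)<Y_0$.
\end{enumerate}
Define $X_k,Y_k$ by (\ref{IT}), and choose $r\in(0,1)$ such that $X_1-X_0$ and $Y_0-Y_1$ are both at least $\frac{1-r}2(Y_0-X_0)$. Then,
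\begin{enumerate}[{\rm (i)}]
\item The equation $X=F(X,X)$ has exactly one solution $\widehat X$ in $[X_0,Y_0]$. It is positive definite if $X_0\ge0$.
\item For all $k\ge1$,
$$
X_k\le\widehat X\le Y_k,\qquad Y_k-X_k\le\frac{r^{k-1}}2\log\Big(\frac{1+r}{1-r}\Big)(Y_0-X_0).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $X_0=-I$ and $Y_0=I$. Then, at every level,
$$
-rI\le F(-I,I)\le F(X,Y)\le F(I,-I)\le rI.
$$
For $X,J\in\Delta_1$, let $d_T(X,J)$ be the Thompson distance of $c(X)$ and $c(J)$. This is the least $\log t$ such that $c(X)\le tc(J)$ and $c(J)\le tc(X)$.

Let $X,Y,J,K\in\Delta_1$, $r<s<1$ and $\log t>\max\{d_T(X,J),d_T(Y,K)\}$. Then (\ref{DOM}) holds with $V=t^{-1/2}$. Applying (\ref{JEN}) to $F/s$ gives
$$
c(F(X,Y)/s)\le t\,c(F(J,K)/s).
$$
The function $\psi(w)=c(s\,c^{-1}(w))$ preserves the Loewner order. For $w>0$,
$$
\frac{w\psi'(w)}{\psi(w)}=\frac{4sw}{((1+s)w+1-s)((1-s)w+1+s)}\le s,
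$$
so $\psi(tw)\le t^s\psi(w)$. Applying $\psi$, we obtain $c(F(X,Y))\le t^sc(F(J,K))$. Exchanging the two pairs and passing to the limit in $s$ and $t$, we get
$$
d_T(F(X,Y),F(J,K))\le r\max\{d_T(X,J),d_T(Y,K)\}.
$$
Hence $d_T(X_k,Y_k)\le2r^{k-1}\log\frac{1+r}{1-r}$ for $k\ge1$.

By induction, $X_k\le X_{k+1}\le Y_{k+1}\le Y_k$. So (\ref{CAY}) gives the estimate in (ii), and the sequences have a common limit $\widehat X\ge X_1>X_0$. Since $X_{k+1}\le F(\widehat X,\widehat X)\le Y_{k+1}$, this limit is a solution. Any solution in $[X_0,Y_0]$ lies in every $[X_k,Y_k]$, and so equals $\widehat X$.
\end{proof}

The rate $r$ is attained by $F(X,Y)=rX$ on $[-I,I]$. In \cite[Theorem 3.1]{BS}, condition (d) is our hypothesis (b). Thus that condition alone gives a positive definite solution and convergence of the iteration.

\begin{corollary}\label{C3}
Let $f$ be a free map on $\Delta$.
\begin{enumerate}[{\rm (i)}]
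\item If the $f_n$ extend holomorphically to $\B_n$ with a common bound $r<1$, then $f$ has an extension $F$ satisfying the hypotheses of Theorem \ref{T3} on $[-sI,sI]$, for every $s\in(r,1)$.
\item If $f$ has an extension satisfying those hypotheses on $[-I,I]$, then the $f_n$ extend holomorphically to $\B_n$ with a common bound $r<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{T1} with $M=r$. For (ii), use the bound on $F$ at the start of the preceding proof.
\end{proof}

Thus, for free maps, the coupled method corresponds to the Earle--Hamilton method \cite{EH} with a bound uniform in the level. The latter has been applied to matrix equations, for instance in \cite{HRS}. Corollary \ref{C3} adds monotone two-sided enclosures when $f$ preserves Hermitian matrices.

\section{Examples}

\begin{example}
The square is not monotone on $\Delta$. However,
$$
S(X,Y)=I-2\big((I-X)^{-1}+(I+Y)^{-1}\big)^{-1}
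$$
is free and mixed monotone, with $S(X,X)=X^2$ and $\|S\|\le1$. For the equation $X=Q+A^*X^2A-B^*X^2B$ with $Q\in H(N)$, we may take
$$
F(X,Y)=Q+A^*S(X,Y)A-B^*S(Y,X)B.
$$
Theorem \ref{T3} applies on $[-sI,sI]$ whenever $\|Q\|+\|A^*A+B^*B\|<s<1$.
\end{example}

\begin{example}
Let $f(x)=\frac12\sin\omega x$, with $\omega>0$. Its maximum modulus on the closed unit disc is $\frac12\sinh\omega$. By Theorem \ref{T1}, a free mixed monotone extension bounded by $1$ exists exactly when $\omega\le\log(2+\sqrt5)\approx1.444$.

For $\log(2+\sqrt5)<\omega<2$, $f$ is a contraction of $[-I,I]$ in every Schatten norm, with constant $\omega/2$. Yet, by Theorem \ref{T1}(iii), there is $\kappa>0$ such that, for large $n$, every $(1,\delta)$-extension of $f_n$ bounded by $1$ has $\delta\ge\kappa n$. So for large $n$, no choice of $F$ satisfies the hypotheses of \cite{BL} on $[-I,I]$ in the trace norm.
\end{example}

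\begin{example}\label{E3}
Let $f(x)=1/(1+25x^2)$. Its poles are $\pm i/5$, so $\theta(f)=2\arctan\frac15$. Theorem \ref{T2} gives
$$
\limsup_{n\to\infty}\frac{\log\delta_{n,1}(f)}{\log n}=1-\frac4\pi\arctan\frac15\approx0.749.
$$
By Theorem \ref{T1}, $f$ has no bounded free mixed monotone extension on $\Delta$. By Lemma \ref{L4}(b), it has uniformly bounded $(p,Cn^{1/p})$-extensions for all $n$ and $1\le p\le\infty$. Hence, in Theorem \ref{T1}(iii), $o(n^{1/p})$ cannot be replaced by $O(n^{1/p})$, and bounded constants in the spectral norm do not suffice.
\end{example}

\end{document}
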